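# Indicative Conditionals, "Probably", and Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holliday and Icard proved that the logic of epistemic modals with Kolodny and MacFarlane's indicative conditional is decidable. We ask how far this extends when "probably" is added, read as "with probability greater than one half" over discrete models in which every world has positive probability. Decidability survives if "probably" is kept out of antecedents. If it is allowed in, a single unnested conditional rules out recursive axiomatization: deciding whether a conditional-free formula follows from one such premise is $\Pi^1_2$-complete, and $\Pi^0_1$-complete over finite models. With conditional-free antecedents and nesting depth at most $n\geq 1$, validity is $\Pi^1_{n+1}$-complete. The full logic is many-one equivalent to true second-order arithmetic. At depth two, recursive axiomatization is impossible even if every antecedent consists of "probably" followed by a Boolean formula.

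---

Two semantic clauses may behave equally well on a small fragment of a language and very differently when one word is added. Holliday and Icard [4] studied two clauses for "if" in a language with "must" and "might". For Yalcin's clause [16], which discards the worlds where the antecedent fails, they gave a complete axiomatization. For Kolodny and MacFarlane's clause [7], which inspects the maximal information states accepting the antecedent, they proved decidability. Both results rest on a reduction to the modal logic $\mathsf{K45}$.

The obvious word to add is "probably", since Yalcin's counterexample to modus tollens in [16] turns on a probability operator. This paper determines what the addition costs.

In §1, we show that the logic remains decidable under Yalcin's clause, and under Kolodny and MacFarlane's clause if no antecedent contains "probably". We also give upper bounds for the unrestricted logic. In §2, we prove matching lower bounds. The main construction makes one unnested conditional express any finite list of $\forall\exists$ statements of linear arithmetic about compact sets of real vectors.

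The closest earlier results concern probability logics with explicit quantifiers. Abadi and Halpern [1] showed that first-order logics of probability are highly undecidable. Speranski showed that quantification over events yields the complexity of second-order arithmetic [12], even in linear fragments [13], and that two quantifier blocks suffice for undecidability over finite spaces [14]. Those languages can name several quantified objects and compare the resulting probabilities. Ours has no bound variables, retains only one set of worlds at each step of an evaluation, and compares probabilities only with one half. Also related are Halpern's theorem that unary predicates make Presburger arithmetic $\Pi^1_1$-complete [3], and Kontinen and Nurmi's use of an implication over maximal subteams in first-order team logic [8].

## 1 From Conditionals to Arithmetic

Given a countably infinite set of propositional variables, formulas are generated by
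$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Box\varphi\mid\triangle\varphi\mid(\varphi\Rightarrow\varphi),$$
where $\Box$ is "must" and $\triangle$ is "probably". A formula is *static* if it has no $\Rightarrow$, and *nonmodal* if it also has no $\Box$ or $\triangle$. It is *right-nested* if all its antecedents are static. Its *depth* is the nesting depth of $\Rightarrow$.

A *model* is a triple $\mathcal M=\langle W,V,\mu\rangle$, where $W$ is a nonempty finite or countable set, $V$ is a valuation, and $\mu$ gives the worlds positive weights summing to 1. We put $\mu(A)=\sum_{v\in A}\mu(v)$. These are exactly the countably additive probability spaces in which one can conditionalize on every nonempty set of worlds. Only ratios of weights matter, so when building a model we may use any positive weights with a finite sum.

For $w\in W$ and an information state $X\subseteq W$, the atomic and Boolean clauses are classical. Write $[\![\varphi]\!]^X=\{v\in X\mid \mathcal M,v,X\vDash\varphi\}$, and say that $X$ *accepts* $\varphi$ if $[\![\varphi]\!]^X=X$. A *$\varphi$-subset* of $X$ is a subset of $X$ that accepts $\varphi$. The remaining clauses are:

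- $\mathcal M,w,X\vDash\Box\varphi$ iff $X$ accepts $\varphi$;
- $\mathcal M,w,X\vDash\triangle\varphi$ iff $\mu([\![\varphi]\!]^X)>\mu([\![\neg\varphi]\!]^X)$;
- $\mathcal M,w,X\vDash\varphi\Rightarrow\psi$ iff every maximal $\varphi$-subset of $X$ accepts $\psi$.

The second is the threshold semantics for "probably" (see [15]), conditionalized on $X$. The third is Kolodny and MacFarlane's clause, which we use unless otherwise stated. *Yalcin's clause* instead requires that $[\![\varphi]\!]^X$ accept $\psi$.

A formula is *valid* if it is true at all $\mathcal M,w,X$, and *satisfiable* if it is true at some. We call $\chi$ an *informational consequence* of $\varphi$ if every state that accepts $\varphi$ accepts $\chi$, that is, if $\Box\varphi\to\Box\chi$ is valid.

A *state formula* is a Boolean combination of formulas with main operator $\Box$, $\triangle$, or $\Rightarrow$. Its truth does not depend on $w$, so we speak of its truth at $X$. A nonempty state accepts a state formula iff the formula is true there. The empty state accepts every formula.

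**Example 1.1.** Let $p$ say that Ann won the race, and consider:

> If Ann probably won, then she must have won.

This has the form $\triangle p\Rightarrow\Box p$. Take one world for each possible winner, and let Ann's chance be $1/3$. If she has one rival, the only maximal $\triangle p$-subset consists of Ann's world, and the conditional is true. If she has two rivals, with chances $1/2$ and $1/6$, the only maximal $\triangle p$-subset also contains the weaker rival's world, and the conditional is false. When all other variables are false everywhere, the two states give the same probability to every nonmodal formula.

Thus the conditional is sensitive to how probability is divided among individual worlds. We first record some cases in which this does no harm.

**Theorem 1.2.** Validity is decidable:

1. for formulas in which $\triangle$ occurs in no antecedent;
2. for all formulas, if $\Rightarrow$ is given Yalcin's clause;
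3. for formulas built by $\wedge$ and $\vee$ from static formulas and conditionals of depth 1;
4. for all formulas, over finite models whose worlds have equal weights.

The proof uses the reduction of probability logic to linear arithmetic, as in [2]. Fix the finitely many propositional variables under consideration, and call their truth assignments *types*. The *profile* of $X$ lists, for each type, the weight of the worlds of that type in $X$. A *linear condition* is a Boolean combination of inequalities $\sum_i k_iv_i>0$ with integer coefficients. Homogeneous equations and weak inequalities with rational coefficients can be written in this form.

**Lemma 1.3.** Given a static $\varphi$ and a type $\sigma$, one can compute a linear condition $L_{\varphi,\sigma}$ such that, for $w$ of type $\sigma$, we have $\mathcal M,w,X\vDash\varphi$ iff the profile of $X$ satisfies $L_{\varphi,\sigma}$.

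*Proof.* We use induction on $\varphi$. The atomic and Boolean cases are immediate. For $\Box\psi$ and $\triangle\psi$, distinguish cases according to the set $S$ of types $\tau$ for which $L_{\psi,\tau}$ holds. In each case, $\Box\psi$ says that the types outside $S$ have weight zero, and $\triangle\psi$ says that the types in $S$ together outweigh those outside $S$. ∎

*Proof of Theorem 1.2.* For parts 1 and 2, we extend the induction of Lemma 1.3 to $\varphi\Rightarrow\psi$. Under Yalcin's clause, distinguish cases according to the set $S$ of types at which $\varphi$ holds. In each case, use the condition for $\Box\psi$ with the coordinates outside $S$ replaced by zero.

For part 1, the antecedent $\varphi$ is effectively equivalent to a formula whose only non-Boolean operator is $\Box$, by [4, Theorem 2.5]. Acceptance of $\varphi$ therefore depends only on which types a state realizes. So each maximal $\varphi$-subset of $X$ consists of all worlds of $X$ with types in some set $S$, and the relevant sets $S$ can be computed from the types realized in $X$. We take the conjunction of the corresponding conditions for $\Box\psi$.

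Up to scaling, every nonnegative vector is a profile, and $w$ may have any type. In both parts, validity thus reduces to a sentence of linear real arithmetic, which is decidable.

For part 3, suppose a formula with $r$ variables and $k$ conditionals is false at $\mathcal M,w,X$. For each false conditional, choose a maximal subset $Y_i$ witnessing its falsity. Merge worlds that agree in type and in membership of $X$ and each $Y_i$, adding their weights. Every set in the quotient has the same profile as its preimage. Hence static formulas keep their truth values, and the image of $Y_i$ is still a maximal witness. The formula is therefore false in a model with at most $2^{r+k+1}$ worlds. Once a finite $W$ and $V,w,X$ are fixed, the truth clauses unwind to a linear condition on the weights, so we can decide whether such a countermodel exists.

For part 4, replace profiles by vectors counting the worlds of each type. We show by induction that truth at each type is effectively definable from this vector in Presburger arithmetic. The static cases are as before. For a conditional, the vectors of subsets of $X$ are the vectors below that of $X$. A $\varphi$-subset is maximal iff its vector is maximal among those of $\varphi$-subsets. This is a Presburger condition, and Presburger arithmetic is decidable. ∎

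Outside these cases we have the following upper bounds. For the analytical hierarchy, see [9, Ch. 16].

**Proposition 1.4.**

1. Validity over finite models is $\Pi^0_1$.
2. For $n\geq1$, validity of right-nested formulas of depth at most $n$ is $\Pi^1_{n+1}$.
3. Validity of arbitrary formulas is many-one reducible to true second-order arithmetic.

*Proof.* For part 1, we have just seen that the existence of a countermodel of a given finite size is decidable.

For parts 2 and 3, take $W$ to be an initial segment of $\mathbb N$. Code a model by a binary sequence giving $W$, $V$, and rapidly converging rational approximations to the weights. Being such a code is arithmetical. The truth clauses then translate directly into second-order arithmetic, which gives part 3.

The profile of $Y$ is uniformly computable from $Y$ and the code, since the weights sum to 1 and the tails can therefore be bounded. By Lemma 1.3, acceptance of a static $\Theta$ is a Boolean combination of $\Sigma^0_1$ conditions, and hence is $\Sigma^0_2$. By König's lemma, $\Sigma^0_2$ is closed under existential quantification over binary sequences. So "some $Z$ with $Y\subsetneq Z\subseteq X$ accepts $\Theta$" is $\Sigma^0_2$, and "$Y$ is a maximal $\Theta$-subset of $X$" is arithmetical. Thus truth of conditionals of depth 1 is $\Pi^1_1$.

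Suppose truth of right-nested conditionals of depth at most $n$ is $\Pi^1_n$, uniformly in the formula. By the argument of Lemma 1.3, truth of any right-nested formula of depth at most $n$, at a given type, is a computable Boolean combination of linear conditions and the truth values of its outermost conditionals. It is therefore uniformly $\Delta^1_{n+1}$. Quantifying over models, worlds, and states shows that validity is $\Pi^1_{n+1}$. Quantifying over maximal subsets shows that truth of right-nested conditionals of depth at most $n+1$ is $\Pi^1_{n+1}$, which continues the induction. ∎

## 2 From Arithmetic to Conditionals

We now show that every bound in Proposition 1.4 is attained. Hardness is with respect to computable many-one reductions.

**Theorem 2.1 (One conditional).** Consider the problem of deciding, for static $\Theta,\Omega,\chi$, whether $\chi$ is an informational consequence of $\Theta\Rightarrow\Omega$.

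1. Over any class of models that includes the finite models, it is $\Pi^0_1$-hard. Over the finite models, it is $\Pi^0_1$-complete.
2. Over all models, it is $\Pi^1_2$-complete.

**Theorem 2.2 (Nested conditionals).** For each $n\geq1$, validity of right-nested formulas of depth at most $n$ is $\Pi^1_{n+1}$-complete. Validity of arbitrary formulas is many-one equivalent to true second-order arithmetic.

**Theorem 2.3 (Simple antecedents).** Over any class of models that includes the finite models, validity is $\Pi^0_1$-hard for formulas of depth at most 2 in which every antecedent has the form $\triangle\pi$ with $\pi$ nonmodal.

A $\Pi^0_1$-hard set is not recursively enumerable, so none of these problems has a sound and complete recursive proof system. By contrast, exchanging premise and conclusion in Theorem 2.1 gives a decidable problem, by Theorem 1.2.3.

The plan is as follows. We first use $\triangle$ to express linear conditions. We then store sets of vectors in the weights of individual worlds, and use conditionals to quantify over those sets. Finally, we describe computations by means of these quantifiers.

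The first step measures probabilities against a fair die, in the spirit of the uniform partitions used in qualitative probability [10]. Fix a finite set $T$ of *sorts* and an integer $N\geq1$. For each sort $t$ and *face* $f\in\{1,\dots,2N\}$, choose a nonmodal formula $\mathtt{cell}_{t,f}$, so that these formulas are individually consistent, pairwise incompatible, and jointly exhaustive.

For a state $Y$, let $Y_{t,f}=[\![\mathtt{cell}_{t,f}]\!]^Y$ and $Y_t=\bigcup_fY_{t,f}$. Call $Y$ *fair* if, for each $t$, the weight $\mu(Y_{t,f})$ is independent of $f$. In linear conditions, $|t|$ denotes the weight of sort $t$ in the state of evaluation. For $\ell=\sum_tk_t|t|$ with integer coefficients between $-N$ and $N$, put
$$\mathtt{event}_\ell:=\bigvee_{t\in T}\ \bigvee_{1\leq f\leq N+k_t}\mathtt{cell}_{t,f}.$$

**Lemma 2.4.** Let $L$ be a linear condition on the weights of sorts, with coefficients between $-N$ and $N$. One can compute a static state formula $\langle L\rangle$ that is true at $Y$ iff $Y$ is fair and satisfies $L$.

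*Proof.* Let $\mathtt{fair}$ be the conjunction of the formulas
$$\neg\triangle\bigvee_{t\in T}\bigvee_{f\in E_t}\mathtt{cell}_{t,f}$$
over all families $(E_t)_{t\in T}$ of $N$-element sets of faces. It is true at every fair state.

Conversely, suppose it is true at $Y$. The events in question are closed under complement, so each has weight $\mu(Y)/2$ in $Y$. Given $t$ and $f\neq f'$, choose a family in which $E_t$ contains $f$ but not $f'$. Replacing $f$ by $f'$ in $E_t$ leaves the weight unchanged, so $\mu(Y_{t,f})=\mu(Y_{t,f'})$.

For fair $Y$,
$$\mu([\![\mathtt{event}_\ell]\!]^Y)-\mu([\![\neg\mathtt{event}_\ell]\!]^Y)=\frac1N\sum_tk_t\,\mu(Y_t).$$
So we replace each inequality $\ell>0$ in $L$ by $\triangle\mathtt{event}_\ell$, and conjoin $\mathtt{fair}$. ∎

Each reduction below applies Lemma 2.4 to finitely many conditions that do not depend on $N$. We always choose $N$ large enough for them.

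For the second step, fix finitely many *vector variables* $x$, each with a dimension $d(x)\geq1$. The sorts will be:

- sorts $x^0,\dots,x^{d(x)}$ for each vector variable $x$;
- unit sorts $c_0,\dots,c_m$;
- one further sort $g$, needed only for Theorem 2.3.

Write $Y_x=\bigcup_iY_{x^i}$ and $|x|=\sum_i|x^i|$.

**Definition 2.5.** A state $X$ is *calibrated* if
$$\mathtt{cal}:=\langle\,|c_0|=\dots=|c_m|>0\,\rangle$$
is true at $X$. In that case let $u=\mu(X_{c_0})$. A *setting* of $x$ is a fair set $A\subseteq X_x$ with $\mu(A)=u$. Its *value* is the vector with coordinates
$$10^i\mu(A_{x^i})/u\qquad(1\leq i\leq d(x)).$$
The *range* of $x$ in $X$ is the set of values of its settings.

Since weights are positive, no setting of $x$ properly includes another.

Let $d$ be the largest dimension, and let $B=10^{d+1}$. We identify a binary sequence $\alpha$ with the number $\sum_{j\geq1}\alpha(j)B^{-j}$. These numbers form a Cantor set $C$. A point of $C$ is *terminating* if only finitely many of its digits are 1.

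**Lemma 2.6.**

1. In a calibrated state, every range is compact.
2. Given closed sets $K_x\subseteq C^{d(x)}$, there is a model with a calibrated state in which each $x$ has range $K_x$ and sort $g$ is empty. The model can be taken finite if each $K_x$ is a finite set of vectors with terminating coordinates.

*Proof.* For part 1, the power set of $X_x$ is compact in the product topology. Each map $A\mapsto\mu(A_{t,f})$ is continuous, since the weights are summable. Hence the settings form a closed set, and the range is a continuous image of it.

For part 2, we use an infinite version of the familiar reduction of satisfiability to subset sum (cf. [6]). Fix $x$, and let the Boolean variable $b_{i,j}$ stand for digit $j$ of coordinate $i$. The complement of $K_x$ in $C^{d(x)}$ is a countable union of sets, each specified by finitely many digits, which we may take to be at least three. Thus $K_x$ is defined by countably many finite clauses.

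Split long clauses in the usual way, replacing $l_1\vee\dots\vee l_k$ by $l_1\vee l_2\vee z$ and $\neg z\vee l_3\vee\dots\vee l_k$ with $z$ fresh. We obtain countably many clauses, each with three distinct literals, whose satisfying assignments project onto $K_x$.

Now treat each literal as a separate unknown with value 0 or 1, and form these equations:

- $z+\bar z=1$ for each Boolean variable $z$, original or fresh, where $\bar z$ is the unknown for $\neg z$;
- $l_1+l_2+l_3+s+s'=3$ for each clause, with its own new unknowns $s,s'$;
- $o_{i,j}+\bar b_{i,j}=1$ for each $i,j$, with a new unknown $o_{i,j}$.

In the solutions, the unknowns $o_{i,j}$ spell out exactly the points of $K_x$.

Give each equation a decimal *place*. The equation containing $o_{i,j}$ gets $10^{-i}B^{-j}$, and the others get distinct numbers from $B^{-1},B^{-2},\dots$. All places are distinct powers of ten, each at most $10^{-2}$. Let the weight of an unknown be the sum of the places of the equations containing it. Let $\tau$ be the sum, over all equations, of the right-hand side times the place.

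Each equation has at most five unknowns. So the total weight is at most $5/90$, and adding the weights of any set of unknowns produces no carries. A number has at most one decimal expansion without the digit 9. Hence a set of unknowns has weight $\tau$ iff setting just those unknowns to 1 solves the equations.

The *items* for $x$ are the unknowns and one filler of weight $1-\tau>0$. A set of items has weight 1 iff it consists of the filler and a solution. Give $o_{i,j}$ the sort $x^i$, and give all other items the sort $x^0$. If a solution spells out $(r_1,\dots,r_{d(x)})$, its items of sort $x^i$ weigh $10^{-i}r_i$ in total, for $i\geq1$.

Do this for every $x$, and add one item of weight 1 for each unit sort. For each item and each face, create one world in the corresponding cell, with the weight of the item. The set of all these worlds has finite weight and is calibrated, with $u=2N$.

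A setting of $x$ has weight 1 on each face. Its part on face 1 therefore spells out a point of $K_x$, and by fairness that point is its value. Conversely, each point of $K_x$ is the value of the setting that uses the filler and one corresponding solution on every face.

In the finite case, choose $j_0\geq3$ beyond which all digits vanish. Use only the variables $b_{i,j}$ with $j\leq j_0$, and one clause for each excluded pattern of digits. The construction is then finite. ∎

For the third step, define a *constraint* to be a Boolean combination of linear inequalities in the coordinates of vector variables, with rational coefficients and constant terms. A *requirement* is a sentence
$$\forall\bar x\,\exists\bar y\ \theta,$$
where $\theta$ is a constraint, the listed variables are distinct, and $\bar y$ is nonempty. The list $\bar x$ may be empty. A *system* is a finite list of requirements. A family of sets $K_x\subseteq\mathbb R^{d(x)}$ *satisfies* the system if all its requirements are true when each $x$ ranges over $K_x$.

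For a unit sort $c$, let $\theta[c]$ be the linear condition obtained from $\theta$ by replacing coordinate $i$ of each $x$ with $10^i|x^i|$, and each constant term $r$ with $r|c|$. Suppose $\mu(Y_c)=u$ and $Y_x$ is a setting for each $x$ in $\theta$. Then $Y$ satisfies $\theta[c]$ iff the values of these settings satisfy $\theta$.

**Proposition 2.7.** From a system $\Gamma$ with at most $m$ requirements, one can compute a conditional $\lambda_\Gamma=\Theta\Rightarrow\Omega$, with $\Theta$ and $\Omega$ static, that is true at a calibrated state iff the ranges in that state satisfy $\Gamma$.

*Proof.* Number the requirements from 1, and let requirement $j$ be $\forall\bar x_j\exists\bar y_j\,\theta_j$. For a set $U$ of variables, say that $Y$ has *shape* $(j,U)$ if:

- $Y$ is fair and $\mu(Y_{c_j})>0$;
- $\mu(Y_x)=\mu(Y_{c_j})$ for every $x\in U$;
- $Y=Y_{c_0}\cup Y_{c_j}\cup\bigcup_{x\in U}Y_x$.

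A *$j$-challenge* is a state of shape $(j,\bar x_j)$. A *$j$-response* is a state of shape $(j,\bar x_j\cup\bar y_j)$ that satisfies $\theta_j[c_j]$. A sort is absent iff it has weight zero, so Lemma 2.4 gives static state formulas with these meanings:

- $\Theta$: for some $j$, the state is a $j$-challenge or a $j$-response;
- $\Omega$: for no $j$ is the state a $j$-challenge with $|c_j|=|c_0|$.

Let $X$ be calibrated. Suppose $Y$ is a maximal $\Theta$-subset of $X$ that does not accept $\Omega$. Then $Y$ is nonempty. Since $\Theta$ asks nothing of sort $c_0$ except fairness, maximality gives $Y_{c_0}=X_{c_0}$. The failure of $\Omega$ then shows that, for some $j$,
$$Y=X_{c_0}\cup X_{c_j}\cup\bigcup_{x\in\bar x_j}A_x,\qquad\text{where each $A_x$ is a setting of $x$.}\tag{1}$$
Conversely, every set of the form (1) accepts $\Theta$ and does not accept $\Omega$. Thus $\lambda_\Gamma$ is true at $X$ iff no set of the form (1) is a maximal $\Theta$-subset.

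Take $Y$ as in (1), and let $Z\supsetneq Y$ be a $\Theta$-subset of $X$. Since $Z$ includes $X_{c_j}$, it is a challenge or response for the same $j$, and $\mu(Z_{c_j})=u$. For $x\in\bar x_j$, the sets $A_x\subseteq Z_x$ both have weight $u$, so they are equal. If $Z$ were a $j$-challenge, we would have $Z=Y$. Hence $Z$ is a $j$-response. It adds to $Y$ settings of $\bar y_j$ whose values, together with those of the $A_x$, satisfy $\theta_j$.

Conversely, adding any such settings to $Y$ gives a strictly larger $\Theta$-subset, because $\bar y_j$ is nonempty. So $Y$ is nonmaximal iff $\exists\bar y_j\,\theta_j$ holds of the values of the $A_x$. The proposition follows. ∎

We can also quantify over one variable at a time, using much simpler antecedents. For $A\subseteq X_x$, let $X[x:=A]=(X\setminus X_x)\cup A$. If $X$ is calibrated and $A$ is a setting, then $X[x:=A]$ is calibrated with the same $u$. In it, $A$ is the only setting of $x$, and all other variables keep their settings.

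For $t\in\{c_0,g\}$, let $\pi_{x,t}$ be $\mathtt{event}_\ell$ with $\ell=N|t|-N|x|$. This event contains all faces of sort $t$, no faces of the sorts of $x$, and half the faces of every other sort. For a state formula $\psi$, define
$$\mathsf A_x\psi:=\neg\triangle\neg\pi_{x,c_0}\Rightarrow\big(\langle|x|=|c_0|\rangle\to\psi\big),$$
$$\mathsf A'_x\psi:=\triangle\pi_{x,g}\Rightarrow\big(\langle|x|=|c_0|\rangle\to\psi\big).$$
Let $\mathsf E_x=\neg\mathsf A_x\neg$ and $\mathsf E'_x=\neg\mathsf A'_x\neg$. Call a setting $A$ of $x$ *tight* if $\mu(v)\geq\mu(X_g)-u$ for every $v\in X_x\setminus A$.

**Lemma 2.8.** Let $X$ be calibrated and $\psi$ a state formula.

1. $\mathsf A_x\psi$ is true at $X$ iff $\psi$ is true at $X[x:=A]$ for every setting $A$ of $x$.
2. If $\mu(X_g)>u$, then $\mathsf A'_x\psi$ is true at $X$ iff $\psi$ is true at $X[x:=A]$ for every tight setting $A$ of $x$.

*Proof.* Let $t=c_0$ in part 1 and $t=g$ in part 2, and put $\pi=\pi_{x,t}$. Adding $\pi$-worlds preserves acceptance of the antecedent. So a maximal accepting subset $Y$ contains all $\pi$-worlds of $X$. In particular, $Y$ is nonempty and includes $X_{s,1}$ for every sort $s$ not belonging to $x$.

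If $\langle|x|=|c_0|\rangle$ is true at $Y$, then $Y$ is fair. Hence $\mu(Y_s)=\mu(X_s)$, and so $Y_s=X_s$, for all those sorts $s$. It follows that $Y=X[x:=A]$ for a setting $A$. Conversely, $\langle|x|=|c_0|\rangle$ is true at every state of this form.

It remains to see which of these states are maximal accepting subsets. For any $A'\subseteq X_x$, fair or not, the weight of $\pi$ minus that of $\neg\pi$ in $X[x:=A']$ is $\mu(X_t)-\mu(A')$. In part 1, this is zero for a setting and negative for its proper supersets, so every setting qualifies. In part 2, it is positive for a setting $A$, and it is nonpositive for all proper supersets exactly when $A$ is tight. ∎

For the last step, we use the standard coding of stacks by points of a Cantor set, as in [11]. A *machine* has finitely many control states and $k$ stacks, each holding an infinite binary sequence. Each control state has a label, 0 or 1, and one instruction of the following kinds:

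- push a specified bit on a specified stack, and move to a specified control state;
- pop a specified stack, and choose the next control state according to the bit removed;
- halt, which we treat as repeating the configuration forever.

Two stacks simulate a binary tape, so these machines simulate Turing machines, including those with infinite input tapes.

Code the control states by distinct terminating points of $C$. A configuration is then a point $a\in C^{k+1}$. Pushing $b$ sends a stack $s$ to $(b+s)/B$. Popping sends $s$ to $Bs-b$, where $b=1$ iff $s\geq1/B$. So there is a constraint $\mathtt{next}(a,a')$ that, for each configuration $a$, holds of exactly one real vector $a'$, namely the successor of $a$.

**Lemma 2.9.** From a Turing machine one can compute a system $H$ of the form
$$\exists x\,\theta_1,\qquad\forall x\exists y\,\theta_2,\qquad\forall y\exists x\,\theta_3$$
with the following properties. If bounded sets satisfy $H$, then the machine halts on blank tape. If it halts, then $H$ is satisfied by finite sets of vectors whose coordinates are terminating points of $C$.

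*Proof.* Simulate the machine with two stacks, starting from a configuration $a_0$ in which both stacks are zero. Use variables $x=(a,t)$ and $y=(a',t')$ of dimension 4, and let
$$\theta_1:\ a=a_0\wedge t>0,$$
$$\theta_2:\ a\text{ has a halting control state}\ \vee\ \big(\mathtt{next}(a,a')\wedge t'=Bt\big),$$
$$\theta_3:\ x=y.$$
Let $a_0,a_1,\dots$ be the run. If it never halts and $H$ is satisfied, then there is a $t>0$ with $(a_j,B^jt)\in K_x$ for all $j$, so $K_x$ is unbounded. If it halts at step $h$, take $K_x=K_y=\{(a_j,B^{j-h-1})\mid 0\leq j\leq h\}$. ∎

*Proof of Theorem 2.1.1.* If $\mathtt{cal}\wedge\lambda_H$ is satisfiable in any model, then compact sets satisfy $H$, by Lemma 2.6.1 and Proposition 2.7. So the machine halts. If the machine halts, then $\mathtt{cal}\wedge\lambda_H$ is satisfiable in a finite model, by Lemma 2.6.2 and Proposition 2.7.

Calibrated states are nonempty. Hence, over any class including the finite models, $\neg\mathtt{cal}$ is an informational consequence of $\lambda_H$ iff the machine does not halt. The upper bound is Proposition 1.4.1. ∎

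*Proof of Theorem 2.3.* With $H$ as in Lemma 2.9, consider
$$\mathtt{cal}\wedge\langle|g|>|c_0|\rangle\wedge\mathsf E'_x\langle\theta_1[c_0]\rangle\wedge\mathsf A'_x\mathsf E'_y\langle\theta_2[c_0]\rangle\wedge\mathsf A'_y\mathsf E'_x\langle\theta_3[c_0]\rangle.\tag{2}$$
This formula has depth 2, and its antecedents have the required form. Restricting one variable to a setting does not change the tight settings of the other. So, given the first two conjuncts, Lemma 2.8.2 shows that the last three hold iff the sets of values of tight settings satisfy $H$. These sets are bounded. Thus if (2) is satisfiable, the machine halts.

If the machine halts, take the finite model supplied by Lemmas 2.9 and 2.6.2, and let $\varepsilon$ be the least weight of a world. Add one world of sort $g$ on each face, with weight $(u+\varepsilon)/(2N)$. Every setting is now tight, so (2) is true. Hence the negation of (2) is valid over the given class iff the machine does not halt. ∎

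To reach the analytical hierarchy, we need to describe infinite runs. Let $\mathrm{out}(a)\in C$ be the sequence of labels along the run from $a$. This function is continuous. If $a'$ is the successor of $a$, then $B\cdot\mathrm{out}(a)=\mathrm{label}(a)+\mathrm{out}(a')$.

From now on, we let several variables range over one named set. This is an abbreviation: for each ordered pair of distinct variables $x,y$ attached to the same name, we add the requirement $\forall x\exists y\,(x=y)$.

Consider the following requirements on $F\subseteq\mathbb R^2$ and $G\subseteq\mathbb R^{k+2}$. The first three adapt the characterization of a Cantor set by self-similarity [5].

- **F1** $\ \exists(s,t)\in F\ (s=0\wedge t>0)$.
- **F2** $\ \forall(s,t)\in F\ \exists(s',t')\in F\ (Bs'=b+s\wedge Bt'=t)$, for each $b\in\{0,1\}$.
- **F3** $\ \forall(s,t)\in F\ \exists(s',t')\in F\ \big(s=0\vee(Bs-s'\in\{0,1\}\wedge t'=Bt)\big)$.
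- **G1** $\ \forall(s_1,t_1),\dots,(s_k,t_k)\in F\ \exists(a,o)\in G\ \big(a=(q,s_1,\dots,s_k)\big)$, for each control state $q$.
- **G2** $\ \forall(a,o)\in G\ \exists(a',o')\in G\ \big(\mathtt{next}(a,a')\wedge Bo=\mathrm{label}(a)+o'\big)$.

In **G2**, the label is expressed by cases on the control state.

**Lemma 2.10.** Some closed sets $F\subseteq C^2$ and $G\subseteq C^{k+2}$ satisfy these requirements. Moreover, whenever compact sets $F,G$ satisfy them:

1. the first coordinates of points of $F$ are exactly the points of $C$;
2. $(s,t)\in F$ for some $t>0$ iff $s$ is a terminating point of $C$;
3. for every configuration $a$, we have $(a,o)\in G$ iff $o=\mathrm{out}(a)$.

*Proof.* For existence, let $G$ be the graph of $\mathrm{out}$. It is closed and satisfies **G2**. Let
$$F=(C\times\{0\})\cup\{(s,B^{-j})\mid j\geq1,\ s\in C,\text{ and the digits of $s$ vanish from position $j$ on}\}.$$
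This set is closed, since each $j$ contributes finitely many points. Requirements **F1**, **F2**, and **G1** are immediate. For **F3**, remove the first digit of $s$, noting that if $t=B^{-j}$ and $s\neq0$, then $j\geq2$.

Now let $F,G$ be any compact solution. By **F1** and **F2**, every terminating point of $C$ occurs in $F$ with a positive second coordinate. By compactness, every point of $C$ occurs as a first coordinate.

Conversely, start from $(s,t)\in F$ and apply **F3** for as long as the first coordinate is nonzero. After $j$ steps we have $(s_j,B^jt)\in F$ and
$$s=\sum_{i=1}^jb_iB^{-i}+s_jB^{-j},\qquad b_i\in\{0,1\}.$$
If the process stops, $s$ is a terminating point of $C$. If it does not, boundedness of $F$ gives $s\in C$ and $t=0$. This proves parts 1 and 2.

For part 3, **G1** gives some $o$ with $(a,o)\in G$. For any such $o$, applying **G2** $j$ times along the run $a=a_0,a_1,\dots$ gives
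$$o=\sum_{i=1}^j\mathrm{label}(a_{i-1})B^{-i}+o_jB^{-j},\qquad(a_j,o_j)\in G.$$
Since $G$ is bounded, $o=\mathrm{out}(a)$. ∎

*Proof of Theorems 2.2 and 2.1.2.* The upper bounds are in Proposition 1.4. For the lower bounds, let $\sigma$ be a $\Sigma^1_{n+1}$ sentence of second-order arithmetic, where $n\geq1$. We compute a right-nested formula of depth $n$ that is satisfiable iff $\sigma$ is true.

By Kleene's normal form [9, Ch. 16], $\sigma$ is effectively equivalent to
$$\exists\alpha_1\forall\alpha_2\cdots Q\alpha_n\ \pm S(\alpha_1,\dots,\alpha_n).\tag{3}$$
Here the alternating quantifiers range over binary sequences, and $\pm$ is a negation if $n$ is even and is empty otherwise. The statement $S(\bar\alpha)$ says that a certain tree of finite sequences of natural numbers, uniformly computable from $\bar\alpha$, has no infinite branch.

Build a machine that starts from $\mathrm{init}(\bar\alpha,\beta)=(q_0,\bar\alpha,\beta,0,\dots,0)$ and reads $\beta$ as $0^{r_1}10^{r_2}1\cdots$. On completing block $j$, it tests whether $(r_1,\dots,r_j)$ is in the tree. If so, it passes once through a control state labelled 1. All its other control states are labelled 0. The output has infinitely many 1s iff $\beta$ codes an infinite branch. Therefore
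$$S(\bar\alpha)\quad\text{iff}\quad\mathrm{out}(\mathrm{init}(\bar\alpha,\beta))\text{ is terminating for every }\beta\in C.\tag{4}$$

Introduce a third named set $P\subseteq\mathbb R^2$, with the requirements
$$\exists z\in P\ \exists y\in F\ (z=y),\qquad\forall z,z'\in P\ \exists y\in F\ (z=z').\tag{5}$$
These say that $P$ is a one-element subset of $F$. Take new variables $z_1,\dots,z_n$, with $z_1$ attached to $P$ and the others to $F$. Write $\alpha_i$ for the first coordinate of $z_i$. Let $\Gamma_1$ consist of just the requirement
$$\forall z_1\cdots\forall z_n\ \forall(\beta,t)\in F\ \forall(a,o)\in G\ \exists(s,t')\in F\ \big(a=\mathrm{init}(\bar\alpha,\beta)\to(s=o\wedge t'>0)\big).$$
Let $\Gamma_0$ consist of **F1**–**F3**, **G1**–**G2**, (5), and all the requirements equating the ranges of variables attached to the same name, including the variables of $\Gamma_1$. Take $m$ to be the total number of requirements, and define
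$$\Phi:=\mathtt{cal}\wedge\lambda_{\Gamma_0}\wedge\mathsf A_{z_2}\mathsf E_{z_3}\cdots\mathsf Q_{z_n}\,{\pm}\lambda_{\Gamma_1}.$$
There are $n-1$ alternating operators in the last conjunct, and the sign is as in (3). So $\Phi$ is right-nested and has depth $n$.

Suppose the first two conjuncts of $\Phi$ are true at $X$. By Lemma 2.6.1 and Proposition 2.7, the ranges are compact and satisfy $\Gamma_0$. So Lemma 2.10 applies, and $P$ determines one $\alpha_1\in C$. By Lemmas 2.8.1 and 2.10.1, the operators in the last conjunct quantify successively over settings whose values have as first coordinates exactly the possible $\alpha_2,\dots,\alpha_n\in C$.

In each resulting state, every $z_i$ has a one-element range, and all other ranges are unchanged. By Proposition 2.7, Lemma 2.10, and (4), $\lambda_{\Gamma_1}$ is true there iff $S(\bar\alpha)$. Hence the last conjunct is true at $X$ iff $\alpha_1$ witnesses (3).

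It follows that if $\Phi$ is satisfiable, then $\sigma$ is true. Conversely, suppose $\alpha_1$ witnesses (3). Take the closed sets $F,G$ constructed in Lemma 2.10, and let $P=\{(\alpha_1,0)\}$. Lemma 2.6.2 gives a calibrated state with these ranges. The first two conjuncts are true there by Proposition 2.7, and the last is true by what we have just shown.

The false $\Sigma^1_{n+1}$ sentences form a $\Pi^1_{n+1}$-complete set, and $\sigma$ is false iff $\neg\Phi$ is valid. The construction is uniform in $n$, so it also reduces true second-order arithmetic to validity. This proves Theorem 2.2.

Finally, when $n=1$, Proposition 2.7 shows that $\Phi$ is equivalent to $\mathtt{cal}\wedge\lambda_{\Gamma_0\cup\Gamma_1}$. Thus $\sigma$ is false iff $\neg\mathtt{cal}$ is an informational consequence of the single conditional $\lambda_{\Gamma_0\cup\Gamma_1}$. This proves Theorem 2.1.2. ∎

**Example 2.11.** The statement that there is a nonconstructible real is $\Sigma^1_3$. Applying the construction to it gives a right-nested formula of depth 2 that is valid iff every real is constructible. If ZFC is consistent, it does not settle whether this formula is valid.

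## 3 Conclusion

In §1, we saw that Holliday and Icard's decidability theorem extends to "probably" in every position outside antecedents. In §2, we saw that one unnested conditional premise with "probably" in its antecedent already puts consequence beyond any recursive axiomatization, over finite models as well as over all discrete ones. Under Yalcin's clause the whole language remains decidable. So the two clauses, which both reduce to $\mathsf{K45}$ in the language of [4], are as far apart here as linear arithmetic and second-order arithmetic.

These results assume that a supposition removes worlds and conditionalizes on those that remain. They do not address accounts on which supposing "probably $p$" changes the relative weights of worlds. Within the present semantics, Theorem 2.1 uses complex antecedents at depth one, while Theorem 2.3 uses simple antecedents at depth two. We leave open whether validity is decidable at depth one when every antecedent has the form $\triangle\pi$ with $\pi$ nonmodal.
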